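# On the Number of Parameters in Asymptotically Distribution Free Tests for Ergodic Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters can be estimated before the goodness-of-fit test of Kleptsyna and Kutoyants stops being asymptotically distribution free. An ergodic diffusion is observed up to time $T$, and the hypothesis is that its drift on a compact interval belongs to a linear family of dimension $d$. We show that estimation changes the transformed residual process by $O_{\mathbf P}((1+\log d)/\sqrt T)$, with no sparsity and no bounds on the smoothness or the conditioning of the family. A trigonometric example attains this order. The process therefore has a Wiener limit for all families with at most $d_T$ parameters if and only if $\log d_T=o(\sqrt T)$.

## 1 Introduction

A goodness-of-fit test is easy to apply when its threshold can be read from one table, whatever the model. Tests that have this property in the limit are called *asymptotically distribution free* (ADF).

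We begin with independent observations. Estimating a parameter $\vartheta\in\mathbb R^d$ adds a model-dependent term to the limit of the empirical process [5]. Khmaladze [7] removed this term by a linear transformation whose output is a Wiener process. The method was carried over to regression and autoregression in [15] and [9].

When $d$ grows with the sample size $n$, the transformation has been justified under $d^5/n\to0$ by Tan and Zhu [18], and under $d^3\log^4n/n\to0$ by Tan, Guo and Zhu [16]. For the empirical process of regression residuals, the power $n^{1/3}$ cannot be improved in general [2]. Much larger dimensions are treated in [17], by transforming projected processes in sparse models.

Now let the observation be a path of the ergodic diffusion
$$
dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad 0\le t\le T. \tag{1}
$$
ADF tests of a simple hypothesis on $S$ were given in [12] and [10]. Kleptsyna and Kutoyants [8] treated parametric hypotheses of fixed dimension. They derive a residual process from the local time estimator of the invariant density. They then transform it, using as a weight the invariant density at the maximum likelihood estimator (MLE).

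Our aim is to find the largest dimension that this construction tolerates. We consider the linear hypothesis
$$
\mathcal H_0:\qquad S(x)=S(\vartheta,x)=S_0(x)+\sigma(x)\,\vartheta^*h(x),\quad x\in J,\quad \vartheta\in\mathbb R^d,
$$
where $J$ is a compact interval and $*$ denotes transposition. Let $V_T$ be the transformed process, and let $V_T^0$ be its ideal version, built from the true drift and the true density. For $1+\log d\le\sqrt T$ we prove that
$$
\sup_x|V_T(x)-V_T^0(x)|=O_{\mathbf P}\Big(\frac{1+\log d}{\sqrt T}\Big),
$$
uniformly over the choice of $h$. For each diffusion under consideration we also construct a family that attains this order.

Thus the test is ADF with $\exp(o(\sqrt T))$ estimated parameters. If $\log d/\sqrt T\to\infty$, it can reject a true hypothesis with probability tending to one.

The admissible range includes $d\gg T$, where the fitted drift is not even consistent, so a Taylor expansion in $\hat\vartheta-\vartheta$ is not available. We expand instead in the relative error of the local time estimator. This error resembles a Wiener process multiplied by $T^{-1/2}$. Each of its dyadic scales can contribute a bias of order $T^{-1/2}$, and a family of dimension $d$ can accumulate only about $\log d$ such contributions.

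## 2 Assumptions and Preliminaries

We take $J=[0,1]$ and extend functions on $J$ by zero. Let $BV$ be the space of functions of bounded variation on $J$. We use two conditions.

$\mathcal E.$ *The known function $\sigma>0$ is continuously differentiable, $S$ is locally bounded, and $X$ is a stationary, positive recurrent solution of (1). Its invariant density $f$ and distribution function $F$ satisfy*
$$
\int_{\mathbb R}\frac{F^2(1-F)^2}{\sigma^2f}\,dx<\infty .
$$

The last requirement is the condition for asymptotic normality of the local time estimator [19, Theorem 2.6]. It follows from condition $\mathcal A_0$ of [8].

$\mathcal R.$ *The components of $h$ belong to $BV$ and are linearly independent in $L^2[x,1]$ for every $x<1$.*

This is a qualitative form of condition $\mathcal R_2$ of [8]. It serves only to make the statistic well defined.

The objects $d,h,S_0,\vartheta$ may depend on $T$. So may the true drift on $J$, provided that it stays bounded by a fixed constant. The function $\sigma$ and the drift outside $J$ are fixed. Then $f$ and $1/f$ are uniformly bounded and uniformly Lipschitz on $J$. **Constants $C$ and the symbols $O_{\mathbf P}$ never depend on $d$ or $h$.** All probabilities are computed under $\mathcal H_0$. Put
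$$
\varepsilon=T^{-1/2},\qquad \lambda=1+\log d,\qquad \kappa=\varepsilon\lambda .
$$

**The test.** The local time estimator $\hat f_T$ is the continuous density of the measure $T^{-1}\int_0^T\delta_{X_t}dt$. The MLE based on the part of the path in $J$, and the residual process, are
$$
\hat\vartheta=\Big(\int_0^Thh^*(X_t)\,dt\Big)^{-1}\int_0^T\frac{h(X_t)}{\sigma(X_t)}\big[dX_t-S_0(X_t)\,dt\big],
$$
$$
\hat\xi(x)=\varepsilon\int_0^T\frac{1_{[0,x]}(X_t)}{\sigma(X_t)}\big[dX_t-S(\hat\vartheta,X_t)\,dt\big].
$$
Let $\hat p$ be the fitted invariant density on $J$. It is the multiple of $\sigma^{-2}(x)\exp\{2\int_0^xS(\hat\vartheta,y)\sigma^{-2}(y)\,dy\}$ that has the same integral over $J$ as $\hat f_T$. For $0\le x<1$ define
$$
V_T(x)=\hat\xi(x)+\int_0^xh(y)^*\hat N(y)^{-1}\Big(\int_0^yh\,d\hat\xi\Big)\hat p(y)\,dy,\qquad \hat N(y)=\int_y^1hh^*\hat p . \tag{2}
$$
This is the statistic of the linear example in [8], written for $d$ parameters and restricted to $J$.

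Put $\mu(x)=\int_0^xf$ and $\hat\mu(x)=\int_0^x\hat p$, and set
$$
w_T(t)=\hat\mu(1)^{-1/2}\,V_T\big(\hat\mu^{-1}(t\hat\mu(1))\big),\qquad \delta_T=\int_0^1w_T(t)^2dt .
$$
The test rejects when $\delta_T>c_\alpha$, where $\mathbf P(\int_0^1w^2dt>c_\alpha)=\alpha$ and $w$ is a Wiener process.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(J,f\,dx)$. The span of the components of $h$ is $\mathbb H$, the orthogonal projection onto it is $\Pi$, and $\Pi^\perp=I-\Pi$. Further,
$$
\rho=\frac{\hat f_T}{f},\qquad q=\frac2{\sigma f},\qquad e_x=q\,1_{[0,x]},\qquad \xi(x)=\varepsilon\int_0^T1_{[0,x]}(X_t)\,dW_t .
$$
For a continuous function $z$ and $\phi\in BV$, let $z[\phi]=\int_J\phi\,dz$. This is a Stieltjes integral, so $\phi$ may be random. For nonrandom $\phi$ we have $\xi[\phi]=\varepsilon\int_0^T\phi(X_t)\,dW_t$.

We shall bound random linear functionals $Z$ on $BV$, on an event $\Omega$, in the form
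$$
\mathbf P\big(\Omega,\ |Z[\phi]|>\|\phi\|(m+st)\big)\le2e^{-t^2}\quad\text{for all nonrandom }\phi\text{ and all }t\ge0. \tag{3}
$$
A statement containing a constant $C$ holds *typically* if, for each $\eta>0$, it holds with some $C=C(\eta)$ on an event $\Omega$ of probability at least $1-\eta$, for all large $T$. We say that $Z$ is *of type $(s,m)$* if typically (3) holds with $(Cs,Cm)$. The event $\Omega$ must not depend on $\phi$.

Types add when functionals are added. Replacing $t$ by $1+t$ on the left of (3), or the factor $2$ by a larger constant, does not change the type.

The first lemma replaces $\xi$ by a process whose law is dominated by that of the Gaussian process $G^0(x)=w(\mu(x))$.

**Lemma 1.** *On an extension of the probability space there is a continuous process $G$ on $J$ with the following properties.*

*(a) Typically, $\mathbf P(\Omega,\ G\in E)\le C\,\mathbf P(G^0\in E)$ for all Borel sets $E\subset C(J)$.*

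*(b) The functional $r=\xi-G$ is of type $(\varepsilon,0)$. Consequently, $G$ and $\xi$ are of type $(1,0)$.*

*Moreover, $\rho(0)=1+O_{\mathbf P}(\varepsilon)$, and*
$$
\rho(x)=\rho(0)+\varepsilon\,\xi[e_x]+\varepsilon^2\zeta(x),\qquad x\in J, \tag{4}
$$
*where $\zeta(0)=0$ and $\zeta$ is Lipschitz with a nonrandom constant $C$.*

**Proof.** Let $U(x)=\int_0^x(\sigma^2f)^{-1}$ and $\ell_t(x)=t\hat f_t(x)/f(x)$. The process $Y=U(X)$ satisfies $dY=\frac12q(X)\,dW$, so it is a time-changed Wiener process. Its local time at $U(x)$ is $\ell_t(x)$. For $x\in J$, Tanaka's formula gives
$$
\ell_t(x)-\ell_t(0)=\int_0^te_x(X_s)\,dW_s+2\big[Y_0^+\wedge U(x)-Y_t^+\wedge U(x)\big]. \tag{5}
$$
This yields (4), and also a continuous version of $\xi$.

For $n=0,1,\dots$ put $\tau_n=\inf\{t:\ell_t(0)>n\}$ and $L_n=\ell_{\tau_n}-\ell_{\tau_0}$. In the scale $|U|$, the Ray–Knight theorems [14, Ch. XI, §2] give two facts.

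- On the two half-lines, $L_n$ is a pair of independent squared Bessel processes of dimension zero started from $n$.
- Given $X_0$, the process $\ell_{\tau_1}(x)$, $x\ge0$, is a squared Bessel process started from $1$. Its dimension is two up to $X_0^+$ and zero afterwards.

Put $v_0=\int_{-\infty}^0F^2dU+\int_0^\infty(1-F)^2dU$, so that $v_0\le C$ by $\mathcal E$. Then $\tau_n-\tau_0=\int L_nf$ has mean $n$ and variance $4nv_0$, and $\mathbf E\tau_0=2v_0$. Doob's inequality gives $\sup_J\ell_{\tau_1}=O_{\mathbf P}(1)$.

Let $\nu=\min\{n:\tau_n\ge T\}$. By Chebyshev's inequality, $\nu=T+O_{\mathbf P}(\sqrt T)$. Since $\nu-1\le\ell_T(0)\le\nu$, the assertion on $\rho(0)$ follows.

Each of the intervals $[0,\tau_0]$ and $[T,\tau_\nu]$ carries at most one unit of $\ell(0)$. By stationarity, their lengths are $O_{\mathbf P}(1)$, and so are the suprema over $J$ of the local times accumulated in them. Their endpoints are stopping times. The exponential martingale inequality therefore shows that $\varepsilon\int\phi(X)\,dW$, taken over either interval, is of type $(\varepsilon,0)$.

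On $J$ we can write $dL_n=q\sqrt{L_n}\,dG_n$, where $G_n$ has the law of $G^0$. If $L_n$ reaches zero, we continue $G_n$ with an independent Wiener process. Formula (5) gives
$$
\varepsilon\int_{\tau_0}^{\tau_n}\phi(X_t)\,dW_t-G_n[\phi]=\int_J\phi\,\big(\varepsilon\sqrt{L_n}-1\big)\,dG_n \tag{6}
$$
for $\phi=e_x$. By linearity and the Itô isometry, it holds for every nonrandom $\phi$. We define $G=G_\nu$.

It remains to deal with the random index. Let
$$
\Omega=\{\tau_0\le M,\ \tau_\nu-T\le M,\ |\nu-T|\le M\sqrt T\}
$$
with $M$ large, and let $E_n$ be any events determined by $G_n$ and $(L_n(x))_{x\ge0}$.

The variable $\int_{-\infty}^0L_nf$ is independent of these processes. It is the value of a fixed nondegenerate subordinator at a time of order $n$. A sum of $n$ nondegenerate i.i.d. variables falls in any interval of fixed length with probability $O(n^{-1/2})$, by the Kolmogorov–Rogozin inequality [13, Ch. 2]. Hence, with $n$ ranging over $|n-T|\le M\sqrt T$,
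$$
\mathbf P(\Omega,E_\nu)\le\sum_n\mathbf P\big(E_n,\ |\tau_n-\tau_0-T|\le M\big)\le C_M\max_n\mathbf P(E_n). \tag{7}
$$
This proves (a).

By (7) and Doob's inequality, typically $\sup_J|L_\nu-T|\le C\sqrt T$. On the event $\sup_J|L_n-T|\le C\sqrt T$, the integral on the right of (6) has quadratic variation at most $C^2\varepsilon^2\|\phi\|^2$. The exponential martingale inequality for fixed $n$, followed by (7), proves (b). ∎

Next we describe the paths produced by (3). Write $g\in C(J)$ as $g=\sum_{i\ge0}g_i$, where $g_0+\dots+g_i$ is the linear interpolation of $g$ at the points $k2^{-i}$. Let $\beta_i(g)=(g_i(k2^{-i}))_{0\le k\le2^i}$, and let $|\cdot|_4$ be the $\ell^4$ norm. Define
$$
\mathcal B(s,m)=\big\{g:\ |\beta_i(g)|_4\le s2^{-i/4}+m2^{-i/2}\ \text{for all }i\big\},\qquad
\|g\|_*=\sum_{i\ge0}\Big(1+\frac i\lambda\Big)\|g_i\|_\infty .
$$
The parameter $s$ measures a component of Brownian regularity (compare [3]), and $m$ measures a smoother component. On $\mathcal B(s,m)$ we have $\|g\|_\infty\le\|g\|_*\le C(s+m)$. The Hölder norm of order $1/4$ obeys the same bound. Also $\mathcal B(s,m)\subset\mathcal B(s+m,0)$.

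**Lemma 2.** *If $Z$ satisfies (3) and $z(x)=Z[1_{[0,x]}]$ is continuous, then*
$$
\mathbf P\big(\Omega,\ z\notin\mathcal B(Cs(1+t),Cm)\big)\le Ce^{-t^2}.
$$

**Proof.** The nonzero entries of $\beta_i(z)$ are at most $2^i$ numbers $Z[\chi_k]$. Here the $\chi_k$ are step functions with disjoint supports and $\|\chi_k\|\le C2^{-i/2}$.

There are at most $(2e2^i/n)^n$ signed sums of $n$ of these functions. Apply (3) to each sum, with $t^2+2n\log(2e2^i/n)$ in place of $t^2$. The total probability of failure is at most
$$
2e^{-t^2}\sum_i\sum_{n\le2^i}(2e2^i/n)^{-n}\le2e^{-t^2}\sum_{i,n}2^{-i-n}.
$$
If there is no failure, the $n$-th largest of the numbers $|Z[\chi_k]|$ is at most
$$
C2^{-i/2}\Big[(m+st)\,n^{-1/2}+s\sqrt{\log(2e2^i/n)}\Big].
$$
Now sum the fourth powers and use $\sum_{n\le2^i}\log^2(2e2^i/n)\le C2^i$. ∎

The last lemma allows us to substitute a random function into a functional, whatever the dependence between the two.

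**Lemma 3.** *Let $Z$ be continuous on $BV$ and satisfy (3) with parameters $(s_0,m_0)$. Let $0\in\mathcal D\subset\mathcal B(s,m)$, and let $\Psi:\mathcal D\to BV$ be a nonrandom map with*
$$
\|\Psi(g)-\Psi(g')\|\le\Lambda\|g-g'\|_* .
$$
*Suppose that either*

*(i) $\Psi$ takes values in $\mathbb H$, or*

*(ii) $\mathcal D$ lies in a space of dimension $d$ and $\Psi$ is continuous into $BV$.*

*Then on $\Omega$, outside an event of probability at most $2e^{-t^2}$,*
$$
\sup_{g\in\mathcal D}\big|Z[\Psi(g)-\Psi(0)]\big|\le C\Lambda\big[s_0s\lambda+(s+m)\big(m_0+s_0(1+t)\big)\big].
$$

**Proof.** We first derive an entropy bound of Birman–Solomyak type [1]. Put $a_j=s2^{-j/2}+m2^{-3j/4}$, so that $|\beta_i(g)|_4\le2^{i/4}a_i$. Let $j_0=\lceil\log_2d\rceil$ and fix $j\le j_0$.

Divide the entries of $\beta_i(g)$ by $a_j2^{-|i-j|/8}$, and round them towards zero to integers $n_{ik}$. For $i\le j$, Hölder's inequality and $a_i\le2^{3(j-i)/4}a_j$ give
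$$
\sum_k|n_{ik}|\le2^{i+1}2^{7(j-i)/8}.
$$
For $i>j$, the inequality $a_i\le2^{-(i-j)/2}a_j$ gives
$$
\sum_k|n_{ik}|\le\sum_kn_{ik}^4\le2^{j-(i-j)/2}.
$$
In both cases the sum is at most $k_i=2^{1+j-|i-j|/8}$. At level $i$ there are at most $(2e(1+2^{i+1}/k_i))^{k_i}$ such integer vectors, so there are at most $\exp(C2^j)$ arrays in all. Since $j\le C\lambda$, two functions with the same array are at $\|\cdot\|_*$-distance at most $Ca_j$.

We have thus partitioned $\mathcal D$ into at most $\exp(C2^j)$ cells, on each of which $\Psi$ has diameter at most $\Delta_j=C\Lambda a_j$.

A set in a $d$-dimensional normed space can be split into $9^d$ sets of at most half its diameter. Apply this repeatedly, in the range in case (i) and in the domain in case (ii). For $j>j_0$ it gives partitions into at most $\exp(C2^j)$ cells with $\Delta_j=2^{j_0-j}\Delta_{j_0}$. Hence
$$
\sum_j\Delta_j\le C\Lambda(s+m),\qquad \sum_j2^{j/2}\Delta_j\le C\Lambda(s\lambda+m).
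$$

Choose a point in each cell, and join $0$ to $g$ through the points of the successive cells containing $g$. By continuity, $Z[\Psi(g)-\Psi(0)]$ is the sum of the increments along this chain. At level $j$ there are at most $\exp(C2^j)$ possible increments of $\Psi$, each of norm at most $C\Delta_j$.

Apply (3) to all of them, with $t^2+C'2^j$ in place of $t^2$ and $C'$ large. Outside an event of probability $2e^{-t^2}$, the supremum is at most $C\sum_j\Delta_j(m_0+s_0t+s_02^{j/2})$. This is the stated bound. ∎

## 3 Main Result

We start with the estimator and the residuals. The normalized error of the fitted drift is
$$
\hat u=\sqrt T(\hat\vartheta-\vartheta)^*h\in\mathbb H .
$$
The fitted density $\hat p$ is a constant multiple of $e^\gamma f$, where $\gamma(x)=\varepsilon\langle\hat u,e_x\rangle$. We compare $\gamma$ with $\gamma^0(x)=\varepsilon G[\Pi e_x]$. Both belong to the nonrandom $d$-dimensional space
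$$
\mathbb L=\{x\mapsto\langle\chi,e_x\rangle:\ \chi\in\mathbb H\}.
$$

**Theorem 1.** *Assume $\mathcal E$ and $\mathcal R$, and let $d$ be arbitrary. The MLE exists with probability tending to one, and*
$$
\langle\hat u,\phi\rangle=G[\Pi\phi]+R_1[\phi],\qquad \hat\xi[\phi]=G[\Pi^\perp\phi]+R_2[\phi], \tag{8}
$$
*where $R_1$ and $R_2$ are of type $(\varepsilon,\kappa)$. Typically,*
$$
\gamma^0\in\mathcal B(C\varepsilon,0),\qquad \gamma-\gamma^0\in\mathcal B(C\varepsilon^2,C\varepsilon\kappa). \tag{9}
$$
*If $\log d=o(T)$, then $\sup_J|\hat p/f-1|=O_{\mathbf P}(\varepsilon(1+\kappa))$.*

**Proof.** Apply Lemma 2 to $\phi\mapsto\xi[q\phi]$ and use (4). We find that typically $\rho-1\in\mathcal D=\mathcal B(C\varepsilon,0)$. In particular $\sup_J|\rho-1|=O_{\mathbf P}(\varepsilon)$, so the matrix defining the MLE is invertible with probability tending to one.

For $\|g\|_\infty\le1/2$ put
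$$
A_g=\big(\Pi(1+g)\big|_{\mathbb H}\big)^{-1}\Pi .
$$
Then $A_0=\Pi$, $\|A_g\|\le2$ and $\|A_g-A_{g'}\|\le4\|g-g'\|_\infty$.

We have $\hat\xi[\phi]=\xi[\phi]-\langle\hat u,\rho\phi\rangle$, and the likelihood equations say that $\hat\xi$ vanishes on $\mathbb H$. Therefore, with $g=\rho-1$,
$$
\langle\hat u,\phi\rangle=\xi[A_g\phi],\qquad \hat\xi[\phi]=\xi[\phi]-\xi\big[A_g((1+g)\phi)\big]. \tag{10}
$$

Apply Lemma 3(i) to $Z=\xi$ on $\mathcal D$, first with $\Psi(g)=A_g\phi$ and then with $\Psi(g)=A_g((1+g)\phi)$. In both cases $\Psi(0)=\Pi\phi$ and $\Lambda\le C\|\phi\|$, and the resulting bound is $C\|\phi\|(\kappa+\varepsilon t)$. Together with Lemma 1(b), this proves (8).

Since $\gamma(x)-\gamma^0(x)=\varepsilon R_1[e_x]$, Lemma 2 gives (9). The last assertion follows from (9) and $\int_J\hat p=\int_J\rho f$. ∎

We turn to the transformation. Let $p>0$ be a continuous weight on $J$, and let $\phi\in BV$ vanish near $1$. Put
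$$
N(y)=\int_y^1hh^*p,\qquad b=N^{-1}h,\qquad \Phi(z)=\int_0^zb\,\phi\,p,\qquad K\phi=\phi-h^*\Phi .
$$
The operator $K$ does not change when $p$ is multiplied by a constant. For $p=e^gf$ we denote it by $K_g$. Since $\hat\xi$ vanishes on $\mathbb H$, Fubini's theorem turns (2) into
$$
V_T(x)=\hat\xi\big[K_\gamma1_{[0,x]}\big].
$$
The ideal process is $V_T^0(x)=\xi[K_01_{[0,x]}]$.

Part (a) of the next theorem is Khmaladze's isometry [7]. Part (b) shows that the transformation is stable under a change of weight, however ill-conditioned the matrices $N(y)$ may be.

**Theorem 2.** *Assume $\mathcal R$.*

*(a) The operator $K$ is an isometry in $L^2(p)$, and its values are orthogonal to $\mathbb H$ in $L^2(p)$.*

*(b) If $\|g\|_\infty\le1$ and $\|g'\|_\infty\le1$, then*
$$
\|K_g\phi-K_{g'}\phi\|\le C\lambda\,\|g-g'\|_*\,\|\phi\|.
$$

**Proof.** We express the derivative of $K$ with respect to the weight through the triangular part of a kernel of finite rank. Operator norms in this proof refer to $L^2(p)$.

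*Step 1.* Differentiation gives
$$
(N\Phi)'=h\,(K\phi)\,p,\qquad (\Phi^*N\Phi)'=\big(\phi^2-(K\phi)^2\big)p. \tag{11}
$$
Both $N\Phi$ and $\Phi^*N\Phi$ vanish at $0$ and at $1$. This proves (a).

*Step 2.* For a bounded function $v$, let $\dot K_v$ be the derivative at $t=0$ of the operator with weight $pe^{tv}$. Explicitly,
$$
\dot K_v\phi(z)=h(z)^*\int_0^z\Big(N(y)^{-1}\int_y^1hh^*vp-v(y)I\Big)\,d\Phi(y).
$$
For fixed $\phi$, this is linear in $v$ and continuous in the uniform norm of $v$. For $v=1_{(c,1]}$ with $0\le c<1$, it becomes
$$
\dot K_v\phi(z)=h(z)^*\int_0^{z\wedge c}N(y)^{-1}N(c)\,d\Phi(y).
$$
For the same $v$, introduce the integral operators in $L^2(p)$ with kernels
$$
\Gamma_v(z,y)=1_{\{z\le c,\ y\le c\}}\,b(z)^*N(c)\,b(y),\qquad \Gamma_v^\triangle(z,y)=1_{\{y<z\}}\Gamma_v(z,y).
$$
Then $\Gamma_v^\triangle\phi=1_{[0,c]}\,b^*N(c)\Phi$. Since $(N^{-1})'=bb^*p$, integration by parts gives
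$$
K\Gamma_v^\triangle\phi=\dot K_v\phi-v\,h^*\Phi(c).
$$
By the definition of $K$, we also have $v\,h^*\Phi(c)=K(v\phi)-vK\phi$. Combining these two identities, and integrating the second identity in (11) over $(c,1]$, we obtain
$$
\dot K_v=K\Gamma_v^\triangle+Kv-vK,\qquad \int_J\phi\,(\Gamma_v\phi)\,p=\int_Jv\big((K\phi)^2-\phi^2\big)p. \tag{12}
$$

Extend $\Gamma_v$ by linearity to step functions $v$. Then (12) remains true. If $v$ has $n$ steps, $\Gamma_v$ is symmetric and has rank at most $nd$. By (12) and part (a), $\|\Gamma_v\|\le2\|v\|_\infty$.

*Step 3.* We need a finite-rank form of the classical bound on triangular truncation [11]. We include its short proof.

**Lemma 4.** *A symmetric kernel $\Gamma$ of rank at most $n$ satisfies $\|\Gamma^\triangle\|\le(2+\log_2n)\|\Gamma\|$.*

**Proof.** Let $k$ be the sum of the squares of the orthonormal eigenfunctions with nonzero eigenvalues. Then $\int kp\le n$ and $\Gamma(z,y)^2\le\|\Gamma\|^2k(z)k(y)$.

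Bisect $J$ repeatedly, for $\lceil\log_2n\rceil$ generations, into intervals of equal mass under $kp\,dx$. Each generation contributes $\sum_I1_{I''}\Gamma1_{I'}$ to $\Gamma^\triangle$, where $I'$ and $I''$ are the left and right parts of $I$. This sum has norm at most $\|\Gamma\|$.

The remainder is block diagonal. Each of its blocks lives on an interval of mass at most one, so it has Hilbert–Schmidt norm at most $\|\Gamma\|$. ∎

By (12) and Lemma 4, a function $v$ with $n$ steps satisfies
$$
\|\dot K_v\|\le C(\lambda+\log n)\|v\|_\infty .
$$

Now let $v=\sum_iv_i$ be continuous. The piecewise linear function $v_i$ is a sum over $l\ge0$ of step functions with $2^{i+l}$ steps and uniform norm at most $2^{1-l}\|v_i\|_\infty$. Therefore
$$
\|\dot K_v\|\le C\sum_i(\lambda+i)\|v_i\|_\infty=C\lambda\|v\|_* .
$$
Integrate this bound along the segment from $g'$ to $g$. All the weights on the segment lie between $f/e$ and $ef$, so (b) follows. ∎

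We can now prove the main theorem.

**Theorem 3.** *Assume $\mathcal E$ and $\mathcal R$. If $1+\log d\le\sqrt T$, then*
$$
\sup_{0\le x<1}|V_T(x)-V_T^0(x)|=O_{\mathbf P}\Big(\frac{1+\log d}{\sqrt T}\Big). \tag{13}
$$
*If $\log d=o(\sqrt T)$, then $w_T\Rightarrow w$ in the uniform norm on $[0,1)$. In particular, $\mathbf P(\delta_T>c_\alpha)\to\alpha$ and the test is ADF.*

**Proof.** A direct use of Lemma 3 and Theorem 2 would give the error $\varepsilon\lambda^2$. We save one factor $\lambda$ because the leading terms of the fitted density and of the residuals are independent under the Gaussian law.

For $\phi$ vanishing near $1$, put $D[\phi]=\hat\xi[K_\gamma\phi]-\xi[K_0\phi]$. By (8) and the identity $\Pi^\perp K_0=K_0$,
$$
\begin{aligned}
D[\phi]={}&(R_2-r)[K_0\phi]+R_2\big[(K_\gamma-K_0)\phi\big]\\
&+G\big[\Pi^\perp(K_{\gamma^0}-K_0)\phi\big]+G\big[\Pi^\perp(K_\gamma-K_{\gamma^0})\phi\big].
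\end{aligned}\tag{14}
$$
We show that each term is of type $(\kappa,0)$. Recall that $\varepsilon\le\kappa\le1$. For fixed $\phi$, the map $g\mapsto K_g\phi$ is continuous into $BV$. By Theorem 2, it satisfies the Lipschitz condition of Lemma 3 with $\Lambda=C\lambda\|\phi\|$.

*Step 1.* The first term is of type $(\varepsilon,\kappa)$, because $K_0$ is a nonrandom isometry.

For the second term, (9) shows that typically $\gamma\in\mathbb L\cap\mathcal B(C\varepsilon,0)$. Apply Lemma 3(ii) on this set with $Z=R_2$. The resulting bound is
$$
C\lambda\|\phi\|\big[\varepsilon^2\lambda+\varepsilon\big(\kappa+\varepsilon(1+t)\big)\big]\le C\kappa^2(1+t)\|\phi\|.
$$

*Step 2.* For the last two terms, first replace $G$ by $G^0$, also in the definition of $\gamma^0$. Then $\gamma^0$ is independent of the Gaussian functional $G^0[\Pi^\perp\,\cdot\,]$. Condition on a value $\gamma^0\in\mathcal B(C\varepsilon,0)$.

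Theorem 2 and Lemma 3(ii) show that, outside an event of conditional probability $4e^{-t^2}$,
$$
\big|G^0[\Pi^\perp(K_{\gamma^0}-K_0)\phi]\big|\le C\kappa t\|\phi\|
$$
and
$$
\sup_{g\in\mathbb L\cap\mathcal B(C\varepsilon^2,C\varepsilon\kappa)}\big|G^0[\Pi^\perp(K_{\gamma^0+g}-K_{\gamma^0})\phi]\big|
\le C\lambda\|\phi\|\big[\varepsilon^2\lambda+\varepsilon\kappa(1+t)\big]\le C\kappa^2(1+t)\|\phi\|.
$$

The event that $\gamma^0\in\mathcal B(C\varepsilon,0)$ and one of these inequalities fails depends only on the path of $G^0$. Lemma 1(a) therefore transfers both bounds to $G$. By (9), we may typically take $g=\gamma-\gamma^0$ in the second one.

Hence $D$ is of type $(\kappa,0)$. For $x_1<1$, apply Lemma 2 to $\phi\mapsto D[\phi1_{[0,x_1]}]$. Neither the constants nor the event $\Omega$ depend on $x_1$. Letting $x_1\uparrow1$ gives (13).

*Step 3.* We find the limit of the ideal process, with no restriction on $d$. The functional $\xi[K_0\,\cdot\,]$ is of type $(1,0)$. The same use of Lemma 2 shows that the Hölder norm of order $1/4$ of $V_T^0$ on $[0,1)$ is $O_{\mathbf P}(1)$.

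The values $V_T^0(x)$ and $V_T^0(y)$ are Itô integrals with joint quadratic variation
$$
\big\langle\rho K_01_{[0,x]},K_01_{[0,y]}\big\rangle=\mu(x\wedge y)+O_{\mathbf P}(\varepsilon).
$$
Tightness and the central limit theorem for stochastic integrals give
$$
\mu(1)^{-1/2}\,V_T^0\big(\mu^{-1}(t\mu(1))\big)\Rightarrow w(t). \tag{15}
$$

Suppose finally that $\kappa\to0$. Then (13), the Hölder bound and the uniform convergence $\hat p/f\to1$ show that $w_T$ has the same limit. ∎

For instance, the theorem applies to the hypothesis that $S$ is a polynomial on $J$ of degree less than $\exp(T^{0.49})$. The following example shows that (13) cannot be improved.

**Example.** *A family with logarithmic bias.* Fix any $S$ and $\sigma$ satisfying $\mathcal E$, and take $S_0=S$, so that $\mathcal H_0$ holds with $\vartheta=0$. Let $n=d-1\ge1$ and $a=\mu(1)-\mu(1/2)$. On $[1/2,1]$ we use the coordinate $t(x)=(\mu(x)-\mu(1/2))/a$. Put
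$$
\omega(t)=\sqrt2\cos6\pi nt,\qquad \psi_j(t)=\cos2\pi jt+\omega(t)\sin2\pi jt,\qquad 1\le j\le n,
$$
and define $h=(h_0,\dots,h_n)^*$ by
$$
h_0=1_{[0,1/2)}+\omega(t(\cdot))\,1_{[1/2,1]},\qquad h_j=\psi_j(t(\cdot))\,1_{[1/2,1]} .
$$

The functions $\omega,\psi_1,\dots,\psi_n$ have disjoint sets of frequencies and are orthonormal in $L^2[0,1]$. Hence the $h_j$ are orthogonal, with $\|h_0\|^2=\mu(1)$ and $\|h_j\|^2=a$ for $j\ge1$. Condition $\mathcal R$ holds because a nonzero trigonometric polynomial cannot vanish on an interval.

**Theorem 4.** *For this family, if $\log d=o(T)$, then uniformly in $0\le x\le1/2$,*
$$
V_T(x)=V_T^0(x)+c_\sigma\kappa\,\log\frac{\mu(1)}{\mu(1)-\mu(x)}+O_{\mathbf P}\big(\varepsilon(1+\kappa)^2\big),
\qquad c_\sigma=\frac1{2\pi}\int_{1/2}^1\frac{dy}{\sigma(y)} .
$$

**Proof.** *Step 1.* We reduce the error of the first coordinate of the MLE to a quadratic form. Since $A_g((1+g)h_0)=h_0$,
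$$
A_gh_0=h_0-\Pi(gh_0)-(A_g-\Pi)(gh_0).
$$
On $\mathcal B(C\varepsilon,0)$ the last term has Lipschitz constant $C\varepsilon$. By Lemma 3(i), it contributes $O_{\mathbf P}(\varepsilon\kappa)$ to the first formula in (10).

By (4) and Lemmas 1 and 2,
$$
\rho(x)-1=(\rho(0)-1)+\varepsilon G[e_x]+\tilde g(x),
$$
where typically $\varepsilon G[e_\cdot]\in\mathcal B(C\varepsilon,0)$ and $\tilde g\in\mathcal B(C\varepsilon^2,0)$.

Insert this into $\xi[\Pi((\rho-1)h_0)]$. The constant contributes $O_{\mathbf P}(\varepsilon)$. By Lemma 3(i), dropping $\tilde g$ costs $O_{\mathbf P}(\varepsilon\kappa)$, and so does replacing $\xi$ by $G$ in the remaining term. Writing $\bar h_j=h_j/\|h_j\|$, we arrive at
$$
\langle\hat u,h_0\rangle=\xi[h_0]-\varepsilon Q(G)+O_{\mathbf P}\big(\varepsilon(1+\kappa)\big), \tag{16}
$$
where
$$
Q(G)=\sum_{j=0}^nG[\bar h_j]\,G[\chi_j],\qquad \chi_j(y)=q(y)\big\langle\bar h_j,h_01_{[y,1]}\big\rangle .
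$$

*Step 2.* By Bessel's inequality, the Gaussian quadratic form $Q(G^0)$ has variance at most $2\sum_j\|\chi_j\|^2\le C$. Its mean is $\sum_j\langle\bar h_j,\chi_j\rangle$, and the term $j=0$ is bounded.

Define the Lipschitz function $\tilde q$ by $\tilde q(t(x))=q(x)$. Then
$$
\mathbf EQ(G^0)=a\sum_{j=1}^n\int_0^1\omega(t)\psi_j(t)\int_0^t\psi_j(s)\tilde q(s)\,ds\,dt+O(1).
$$
Integration by parts gives
$$
\int_0^t\psi_j\tilde q\,ds=\frac{\tilde q(t)\sin2\pi jt}{2\pi j}-\frac1{2\pi j}\int_0^t\tilde q'(s)\sin2\pi js\,ds+O(1/n).
$$
The absolute values of the last two terms have a sum over $j$ that is bounded uniformly in $t$. For the middle term this follows from the Cauchy–Schwarz and Bessel inequalities.

Further, $\omega(t)\psi_j(t)\sin2\pi jt-\frac12$ is a sum of a bounded number of harmonics, each of frequency at least $j$. Its integral against $\tilde q$ is therefore $O(1/j)$. Since $a\int_0^1\tilde q\,dt=2\int_{1/2}^1\sigma^{-1}dy$, we find
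$$
\mathbf EQ(G^0)=a\int_0^1\tilde q\,dt\ \sum_{j=1}^n\frac1{4\pi j}+O(1)=c_\sigma\lambda+O(1).
$$
By Lemma 1(a), $Q(G)=c_\sigma\lambda+O_{\mathbf P}(1)$.

*Step 3.* On $[0,1/2)$ the function $\hat u$ equals the constant $\langle\hat u,h_0\rangle/\mu(1)$. Thus (16) gives, uniformly in $y\le1/2$,
$$
\hat\xi(y)=\xi\big[\Pi^\perp1_{[0,y]}\big]+c_\sigma\kappa\,\frac{\mu(y)}{\mu(1)}+O_{\mathbf P}\big(\varepsilon(1+\kappa)\big).
$$
For $x\le1/2$, formula (2) reads
$$
V_T(x)=\hat\xi(x)+\int_0^x\big(\hat N(y)^{-1}\big)_{00}\,\hat\xi(y)\,\hat p(y)\,dy .
$$
The process $V_T^0$ is given by the same formula, with $\xi[\Pi^\perp1_{[0,y]}]$ in place of $\hat\xi(y)$ and $f$ in place of $\hat p$.

For the weight $f$ and $y\le1/2$, the matrix $N(y)$ is diagonal, with $N(y)_{00}=\mu(1)-\mu(y)$. Bounds on $\hat p/f$ compare $\hat N(y)$ with $N(y)$ as quadratic forms, and hence also compare their inverses. Theorem 1 therefore gives
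$$
\big(\hat N(y)^{-1}\big)_{00}\,\hat p(y)=\frac{f(y)}{\mu(1)-\mu(y)}\Big(1+O_{\mathbf P}\big(\varepsilon(1+\kappa)\big)\Big).
$$
Subtract the two formulas and use
$$
\mu(x)+\int_0^x\frac{\mu(y)f(y)}{\mu(1)-\mu(y)}\,dy=\mu(1)\log\frac{\mu(1)}{\mu(1)-\mu(x)} .
$$
This completes the proof. ∎

**Corollary.** *Fix a diffusion satisfying $\mathcal E$ and integers $d_T\ge1$.*

*(a) The convergence $w_T\Rightarrow w$ holds for every choice of true hypotheses satisfying $\mathcal R$ with at most $d_T$ parameters if and only if $\log d_T=o(\sqrt T)$.*

*(b) If $\log d_T/\sqrt T\to\infty$, such hypotheses can be chosen so that $\mathbf P(\delta_T>c_\alpha)\to1$.*

**Proof.** Sufficiency in (a) is Theorem 3. If the condition fails, take the Example with $d\le d_T$ such that $\kappa\to\kappa_0\in(0,\infty)$ along a subsequence. By Theorem 4 and (15), for small $t>0$,
$$
w_T(t)\Rightarrow w(t)+\frac{c_\sigma\kappa_0}{\sqrt{\mu(1)}}\log\frac1{1-t}
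$$
along this subsequence. This proves necessity.

For (b), choose $d\le d_T$ with $\kappa\to\infty$ and $\log d=o(T)$. The remainder in Theorem 4 is then $o_{\mathbf P}(\kappa)$, while $\sup|V_T^0|=O_{\mathbf P}(1)$. Hence $\delta_T\to\infty$ in probability. ∎

## 4 Discussion

The test remains valid long after estimation of the drift has failed. For an orthonormal basis $\bar h_j$ of $\mathbb H$, the likelihood equations and Lemma 1 give, as $d\to\infty$,
$$
\|\hat u\|^2=(1+o_{\mathbf P}(1))\sum_j\xi[\bar h_j]^2=d\,(1+o_{\mathbf P}(1)).
$$
The squared error of the fitted drift is thus of order $d/T$, which may tend to infinity. The fitted invariant density nevertheless converges at rate $T^{-1/2}$ throughout the range of Theorem 3.

When $\log d=o(\sqrt T)$, the difference $V_T-V_T^0$ also tends to zero under contiguous alternatives. The test then has the same local power as the one based on the ideal process.

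The use of local time to obtain bounds such as (3) for $\xi$ follows van der Vaart and van Zanten [19]. Dalalyan and Reiß [4] proved that scalar ergodic diffusions with smooth drifts are asymptotically equivalent to Gaussian experiments. Neither result controls the plug-in statistic (2), which fails in the Example even when the true drift is fixed and smooth. The logarithm in that example comes from the conjugate Dirichlet kernel. The same mechanism underlies the classical examples showing that the Rademacher–Menshov inequality is sharp [6].

Our results concern linear families, a continuous record and a compact interval, whereas [8] considers smooth families of fixed dimension on the whole line. Some restriction on the tails is unavoidable in a statement that is uniform in $h$, since a coefficient cannot be estimated if its function is supported beyond the range of the path.

Two questions are left open. When $\log d$ is of exact order $\sqrt T$, we have shown that the Wiener limit can fail, but we have not computed the limiting level of the test. We also do not know the threshold when $\hat p$ in (2) is replaced by $\hat f_T$, because Step 2 in the proof of Theorem 3 relies on the weight being a function of the MLE.

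## References

1. M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* 73 (1967), 331–355.
2. G. Chen and R. A. Lockhart, Weak convergence of the empirical process of residuals in linear models with many parameters, *Ann. Statist.* 29 (2001), 748–762.
3. Z. Ciesielski, G. Kerkyacharian and B. Roynette, Quelques espaces fonctionnels associés à des processus gaussiens, *Studia Math.* 107 (1993), 171–204.
4. A. Dalalyan and M. Reiß, Asymptotic statistical equivalence for scalar ergodic diffusions, *Probab. Theory Related Fields* 134 (2006), 248–282.
5. D. A. Darling, The Cramér–Smirnov test in the parametric case, *Ann. Math. Statist.* 26 (1955), 1–20.
6. B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.
7. E. V. Khmaladze, Martingale approach in the theory of goodness-of-fit tests, *Theory Probab. Appl.* 26 (1981), 240–257.
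8. M. Kleptsyna and Yu. A. Kutoyants, On asymptotically distribution free tests with parametric hypothesis for ergodic diffusion processes, arXiv:1305.3382.
9. H. L. Koul and W. Stute, Nonparametric model checks for time series, *Ann. Statist.* 27 (1999), 204–236.
10. Yu. A. Kutoyants, On asymptotic distribution of parameter free tests for ergodic diffusion processes, arXiv:1302.1026.
11. S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970), 43–68.
12. I. Negri and Y. Nishiyama, Goodness of fit test for ergodic diffusion processes, *Ann. Inst. Statist. Math.* 61 (2009), 919–928.
13. V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.
14. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
15. W. Stute, S. Thies and L. Zhu, Model checks for regression: an innovation process approach, *Ann. Statist.* 26 (1998), 1916–1934.
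16. F. Tan, X. Guo and L. Zhu, Weighted residual empirical processes, martingale transformations, and model specification tests for regressions with diverging number of parameters, arXiv:2201.12537.
17. F. Tan, S. Tang and L. Zhu, Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination, arXiv:2601.00541.
18. F. Tan and L. Zhu, Estimation and adaptive-to-model testing for regressions with diverging number of predictors, arXiv:1706.07664.
19. A. van der Vaart and H. van Zanten, Donsker theorems for diffusions: necessary and sufficient conditions, *Ann. Probab.* 33 (2005), 1422–1451.
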